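# A DERIVATIVE-FREE SCHEME WITH THE COMPLEXITY OF BISECTION FOR SPARSE SEMILINEAR MONOTONE SYSTEMS AND ITS APPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex constrained systems $F(x)=Ax+\phi(x)=0$, where $A$ is an unknown, possibly nonsymmetric matrix with a known sparsity pattern and each $\phi_i$ is an unknown, possibly nonsmooth function of $x_i$. Suppose that $F$ is monotone and $L$-Lipschitz on a known cube of diameter $D$ that contains a solution. We give a scheme that finds a feasible point with residual at most $\epsilon$ using $\chi+O(\log(LD/\epsilon))$ evaluations of $F$ in the cube. Here $\chi$ is the number of column groups of the pattern, which is three for tridiagonal systems. For bounded $\chi$, this is the order needed for one scalar equation, and it is optimal in every dimension, even among randomized methods. Conjugate gradient projection methods need $\Omega(LD/\epsilon)$ evaluations on the same class in the worst case. The upper bound also holds for a known Lipschitz monotone coupling with nondecreasing Lipschitz $\phi_i$. In that setting we prove that it fails once the unknown nonlinearities act on pairs of variables. The scheme is also applied to image restoration with black-box convex penalties.

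*Key words and phrases.* Nonlinear monotone equations, Derivative-free method, Evaluation complexity, Non-smooth equations, Convex constraint, Image de-blurring.

## 1. Introduction.

This article concerns the constrained system

$$F(x)=0,\qquad x\in\Omega\subset\mathbf R^n, \tag{1}$$

where $\Omega$ is closed and convex and $F$ is monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge 0. \tag{2}$$

Only values of $F$ are available, and $F$ need not be differentiable. We focus on mappings of the form

$$F(x)=G(x)+\phi(x),\qquad \phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))^T, \tag{3}$$

and call the system *semilinear* when $G$ is linear. Such systems arise from discretized boundary value problems [20] and from networks with nonlinear resistors [12].

A common approach to (1) combines a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [22]. Liu and Feng [15] did so with the Dai-Yuan parameter [6]. Waziri, Ahmed, Halilu and Awwal [24] proposed the modified Dai-Yuan scheme MDDYM for large non-smooth systems and proved its global convergence. See [8] for recent work in this direction. Six of the eight test problems in [24] are semilinear, with a diagonal or tridiagonal pattern, and the reported evaluation counts change little between $n=5{,}000$ and $n=50{,}000$. This raises the question of how many evaluations such systems actually require.

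The general theory gives bounds that are polynomial in either the accuracy or the dimension. Without constraints, the anchored extragradient method of Yoon and Ryu [26] reaches residual $\epsilon$ in $O(1/\epsilon)$ evaluations. Cutting plane methods [17] depend logarithmically on $1/\epsilon$, but at least linearly on $n$. The grouping technique of Curtis, Powell and Reid [5] makes sparse Jacobians cheap, and semismooth Newton methods can have mesh-independent rates [9], but these rates are local.

The closest earlier work concerns separable convex minimization. Kao and Meyer [11] studied successive secant models. Hochbaum and Shanthikumar [10] used piecewise linear models on shrinking grids, whose size depends on $n$ and on the subdeterminants of the constraint matrix. Chubanov [3] gave a polynomial method for general linear constraints. Dong et al. [7] minimized a sum of $n$ low-dimensional convex terms with $O(n\log(n/\epsilon))$ adaptively chosen calls to single terms. These results rely on an objective function, which a nonsymmetric system lacks. To our knowledge, no dimension-free logarithmic bound on the number of evaluations of the whole mapping has been published for (1)-(3).

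We show that a sparse semilinear monotone system costs, up to a constant factor, no more evaluations than bisection on one equation. Under the assumptions of Section 2, with $L$ the Lipschitz constant and $D$ the diameter of a cube containing a solution, the results are as follows.

- Residual $\epsilon$ is reached with $\chi+O(\log(LD/\epsilon))$ evaluations, where $\chi$ is the number of column groups. Neither strong monotonicity nor an error bound is assumed (Theorem 3.5).
- For tridiagonal semilinear systems with box constraints, the total arithmetic work is nearly linear in $n$ and polylogarithmic in $LD/\epsilon$ (Proposition 3.6).
- For bounded $\chi$ the evaluation bound is optimal (Proposition 4.1). Schemes such as MDDYM need exponentially more evaluations in the worst case (Proposition 4.2).
- With a known nonlinear coupling, the result does not extend to unknown nonlinearities in two variables (Theorem 4.3).

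The key step is an inequality between two successive interpolation models. It shows that the total model error can be halved by adding a fixed number of nodes in each coordinate, however the coordinates are coupled.

Section 2 describes the method and Section 3 analyzes it. Section 4 contains the lower bounds, Section 5 the application, and Section 6 concluding remarks.

## 2. Preliminaries and the Proposed Method.

We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, and $|C|$ for the length of an interval $C$. Let $X=[0,R]^n$ and $D=R\sqrt n$. The numbers $R$ and $L$ are known, and $F$ may be evaluated anywhere in $X$. We make two assumptions.

**(i).** The set $\Omega\subset X$ is known, closed and convex, and contains a point $\bar x$ with $F(\bar x)=0$.

**(ii).** The mapping $F$ has the form (3), and one of the following holds.

&nbsp;&nbsp;**(a)** $G(x)=Ax$, where only the sparsity pattern of $A$ is known, and $F$ is monotone and $L$-Lipschitz on $X$.

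&nbsp;&nbsp;**(b)** $G$ is known, monotone and $L$-Lipschitz on $\mathbf R^n$, and each $\phi_i$ is nondecreasing and $L$-Lipschitz on $[0,R]$.

An unbounded constraint set is handled by intersecting it with a cube that contains a solution and translating.

In case (a), we absorb the diagonal of $A$ into $\phi$ and regard the diagonal as part of the pattern. Following [5], split the columns into $\chi$ groups so that no row of the pattern meets two columns of one group. Three groups suffice for a tridiagonal pattern, and $\Delta^2$ suffice if every row and column has at most $\Delta$ entries. Let $\mathbf 1_J$ be the indicator vector of a group $J$. If $j\in J$, $i\ne j$ and $(i,j)$ lies in the pattern, then $i\notin J$ and

$$F_i(R\mathbf 1_J)-F_i(0)=RA_{ij}. \tag{4}$$

Thus $F(0)$ and $\chi$ further evaluations determine $A$. In case (b), put $\chi=0$. In both cases $G$ is now known, so one evaluation of $F$ gives one value of every $\phi_i$, at independently chosen arguments.

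Extend each $\phi_i$ continuously to $\mathbf R$, with slope $L$ outside $[0,R]$.

**Lemma 2.1.** *Under Assumption (ii), there is a diagonal matrix $\Lambda$ such that $G+\Lambda$ is monotone and $L$-Lipschitz on $\mathbf R^n$, and every component of $\psi=\phi-\Lambda$ is nondecreasing and $L$-Lipschitz on $\mathbf R$.*

*Proof.* In case (b), take $\Lambda=0$. In case (a), varying one coordinate shows that $\phi_i$ is nondecreasing and $L$-Lipschitz. Let $\Lambda_{ii}\in[0,L]$ be the essential infimum of $\phi_i'$ on $(0,R)$. Then $0\le\psi_i'\le L$ almost everywhere.

If every $\phi_i$ is differentiable at $t_i\in(0,R)$, then $F$ has Jacobian $A+\operatorname{diag}(\phi_i'(t_i))$ at $t$. This matrix has a positive semidefinite symmetric part and norm at most $L$. The points $t_i$ can be chosen independently with $\phi_i'(t_i)\to\Lambda_{ii}$, so $A+\Lambda$ has the same two properties. □

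The matrix $\Lambda$ is used only in the analysis.

Each coordinate has its own finite *mesh* $T^k\subset[0,R]$, starting from $T^0=\{0,R\}$. The closed intervals between consecutive nodes are its *cells*. For integers $d\ge0$, define

$$h_d=4^{-d}R,\qquad S(c,d)=\Big\{c+\frac{t\,h_d}{68}:\ t\in\mathbf Z,\ |t|\le136\Big\}\cap[0,R]. \tag{5}$$

We call $S(c,d)$ a *stencil of depth $d$*. Let $\nu(N)$ be the exponent of $2$ in the positive integer $N$.

**Mesh rule.** Given the $k$th iterate $y^k\in\mathbf R$ of the coordinate, proceed as follows.

1. Set $c_k=P_{[0,R]}(y^k)$.
2. If $k=0$, set $d_0=0$. Otherwise let $d_k$ be the largest integer $d\in[0,d_{k-1}+1]$ with $|c_k-c_{k-1}|\le h_d$.
3. Let $N_k$ be the number of indices $s\le k$ with $d_s=d_k$, and set $d_k'=d_k-1-\nu(N_k)$.
4. Form $T^{k+1}$ by adding $S(c_k,d_k)$ to $T^k$, and also $S(c_k,d_k')$ if $d_k'\ge0$.

The rule adds at most $546$ nodes. The first stencil refines the mesh near the iterate. The second keeps the coarser scales centred, and spreads this work evenly over time in the spirit of redundant counters [4].

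Let $\phi_i^k$ be the piecewise linear interpolant of $\phi_i$ on the mesh $T_i^k$, with $\phi_i^k=\phi_i$ outside $[0,R]$. Define $\psi_i^k$ in the same way. Interpolation reproduces linear functions, so $\phi^k=\psi^k+\Lambda$.

**Algorithm 1** Graded Secant Method

**Step 0:** Given $\epsilon\in(0,LD]$, set $K=\lceil2\log_2(5LD/\epsilon)\rceil$, $\mu=2^{-K}L$ and $k=0$. Evaluate $F$ at $0$ and at $(R,\dots,R)^T$. In case (a), recover $A$ by (4).

**Step 1:** Compute the solution $y^k\in\mathbf R^n$ of

$$G(y)+\phi^k(y)+L\,(y-P_\Omega(y))+\mu y=0. \tag{6}$$

**Step 2:** If $k=K$, return $P_\Omega(y^K)$.

**Step 3:** Apply the mesh rule to every coordinate. Obtain the values at all new nodes with at most $546$ evaluations of $F$.

**Step 4:** Set $k=k+1$ and go to **Step 1**.

By Lemma 2.1, the left side of (6) is continuous and strongly monotone, so it has exactly one zero [20]. Equation (6) is explicit, and solving it requires no evaluation of $F$.

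## 3. Graded Secant Method and Global Convergence.

In Lemmas 3.1-3.3 we fix one coordinate and omit its index. The function $\psi:\mathbf R\to\mathbf R$ is any nondecreasing function, and $y^0,y^1,\dots$ is any real sequence, with meshes produced by the mesh rule.

Put $v^k=\psi^k(y^k)$. If $y^k$ is interior to a cell $C=[a,b]$ of $T^k$, define

$$e^k=(b-y^k)(v^k-\psi(a))=(y^k-a)(\psi(b)-v^k). \tag{7}$$

Otherwise put $e^k=0$. With $t=(y^k-a)/|C|$, both products in (7) equal $t(1-t)|C|(\psi(b)-\psi(a))$. Hence

$$0\le e^k\le\tfrac14|C|\,(\psi(R)-\psi(0)). \tag{8}$$

The first lemma implies that $(y^k,v^k)$ belongs to the $e^k$-enlargement of $\psi$ in the sense of [1].

**Lemma 3.1.** *Let $g$ be nondecreasing and agree with $\psi$ on $T^k$ and outside $[0,R]$. Then, for every $t\in\mathbf R$,*

$$(t-y^k)(g(t)-v^k)\ge-e^k,\qquad \int_{y^k}^t(g(s)-v^k)\,ds\ge-e^k. \tag{9}$$

*Proof.* If $y^k$ is not interior to a cell, then $g(y^k)=v^k$ and both left sides are nonnegative.

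Otherwise, suppose that $t\ge y^k$. The function $g-v^k$ is at least $-(v^k-\psi(a))$ on $[y^k,b]$ and is nonnegative on $[b,\infty)$. Both inequalities follow from the first expression in (7). For $t\le y^k$, use the second expression in the same way. □

The next lemma is the central inequality. A model error in a short cell forces a large positive product with every distant earlier iterate.

**Lemma 3.2.** *Let $r<k$. Then $(y^k-y^r)(v^k-v^r)\ge-e^r$. If $y^k$ is interior to a cell $C$ of $T^k$, then*

$$(y^k-y^r)(v^k-v^r)\ge\frac{\operatorname{dist}(y^r,C)}{|C|}\,e^k-e^r. \tag{10}$$

*Proof.* Since $T^r\subset T^k$, Lemma 3.1 at index $r$ applies to $g=\psi^k$. This proves the first claim, and also (10) when $y^r\in C=[a,b]$.

Suppose that $y^r<a$. Let $g$ equal $\psi(a)$ on $(a,b)$ and $\psi$ elsewhere. This function is nondecreasing and agrees with $\psi$ on $T^r$. We have

$$(y^k-y^r)(v^k-v^r)=(y^k-y^r)(v^k-\psi(a))+(y^k-y^r)(g(y^k)-v^r).$$

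By (7), the first term is at least $(a-y^r)e^k/|C|$. By Lemma 3.1, the second is at least $-e^r$. The case $y^r>b$ is symmetric, with $g=\psi(b)$ on $(a,b)$. □

We now show that the mesh rule always provides either a very short cell or a distant earlier iterate.

**Lemma 3.3.** *Let $k\ge0$, and let $y^{k+1}$ be interior to a cell $C$ of $T^{k+1}$. Then*

$$|C|\le\frac{4^{-k}R}{68}\qquad\text{or}\qquad\sum_{r=0}^k4^{r-k}\operatorname{dist}(y^r,C)\ge4|C|. \tag{11}$$

*Proof.* We first claim that for each $j$ with $0\le j\le d_k$, the mesh $T^{k+1}$ contains a stencil $S(c_s,j)$ with

$$|c_s-c_k|\le\tfrac23h_j. \tag{12}$$

The depth starts at $0$ and increases by at most one per iteration. Therefore the last index in $\{0,\dots,k\}$ with depth at most $j$ has depth exactly $j$, and a stencil of depth $j$ is added there. Let $s\le k$ be the last index at which a stencil of depth $j$ is added. All indices in $(s,k]$ then have depth greater than $j$.

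Fix $d>j$. The indices $t\in(s,k]$ with $d_t=d$ carry consecutive values of $N_t$. None of them has $\nu(N_t)=d-j-1$, since that would add a stencil of depth $j$. Among any $2^{d-j}$ consecutive positive integers, one has this value of $\nu$. So there are at most $2^{d-j}-1$ such indices, and each moves the centre by at most $h_d$. Consequently

$$|c_s-c_k|\le h_j\sum_{l\ge1}(2^l-1)4^{-l}=\tfrac23h_j,$$

which proves (12).

Now take $j=\min\{d_k,d_{k+1}\}$. Since $y^{k+1}=c_{k+1}$, we have $|y^{k+1}-c_k|\le h_j$. By (12), $y^{k+1}$ lies strictly within distance $2h_j$ of the centre of a stencil of depth $j$. Hence

$$|C|\le h_j/68. \tag{13}$$

Call an index $s\ge1$ a *reset* if $d_s\le d_{s-1}$. At a reset, the maximality of $d_s$ gives $|c_s-c_{s-1}|>h_{d_s}/4$. Note also that $\operatorname{dist}(y^r,C)\ge\operatorname{dist}(c_r,C)$. There are three cases.

CASE I. There is no reset in $\{1,\dots,k+1\}$. Then $j=k$, and (13) is the first alternative in (11).

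CASE II. The index $k+1$ is a reset. Then $j=d_{k+1}$, and $\operatorname{dist}(c_k,C)\ge h_j/4-|C|\ge16|C|$. This gives the second alternative.

CASE III. The last reset in $\{1,\dots,k+1\}$ is some $s\le k$. Then $j=d_k=d_s+k-s$, so

$$\operatorname{dist}(c_s,C)+\operatorname{dist}(c_{s-1},C)\ge\tfrac14\,4^{k-s}h_j-|C|\ge16\cdot4^{k-s}|C|.$$

The terms $r=s$ and $r=s-1$ in (11) both have weight at least $4^{s-1-k}$. This again gives the second alternative. □

We return to $n$ coordinates and set

$$E_k=\sum_{i=1}^ne_i^k,\qquad E_*=\frac R4\sum_{i=1}^n(\psi_i(R)-\psi_i(0)). \tag{14}$$

**Theorem 3.4.** *Let $\psi_1,\dots,\psi_n$ be nondecreasing, let the meshes follow the mesh rule, and put $v^k=\psi^k(y^k)$. If*

$$(y^k-y^r)^T(v^k-v^r)\le0\qquad\text{for all }r<k, \tag{15}$$

*then $E_k\le2^{-k}E_*$ for every $k$.*

*Proof.* For $k=0$ the claim follows from (8). Suppose that it holds up to $k$.

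Let $I$ be the set of coordinates for which $y_i^{k+1}$ is interior to a cell $C_i$ of $T_i^{k+1}$. Summing Lemma 3.2 over all coordinates and using (15), we get

$$\sum_{i\in I}\frac{\operatorname{dist}(y_i^r,C_i)}{|C_i|}\,e_i^{k+1}\le E_r,\qquad r=0,\dots,k.$$

Multiply by $4^{r-k}$ and sum over $r$. The coordinates satisfying the second alternative in (11) then contribute at most $\frac14\sum_{r\le k}4^{r-k}E_r$ to $E_{k+1}$. By (8), the remaining coordinates contribute at most $4^{-k}E_*/68$. Therefore

$$E_{k+1}\le\Big(4^{-k-1}(2^{k+1}-1)+\frac{4^{-k}}{68}\Big)E_*\le2^{-k-1}E_*.\qquad\square$$

The following theorem is our main result.

**Theorem 3.5.** *Let Assumptions (i) and (ii) hold, and let $0<\epsilon\le LD$. Algorithm 1 returns a point $x\in\Omega$ with $\|F(x)\|\le\epsilon$. It uses at most*

$$\chi+2+546\,\Big\lceil2\log_2\frac{5LD}{\epsilon}\Big\rceil \tag{16}$$

*evaluations of $F$, all at points of $X$.*

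*Proof.* Write $M=G+\Lambda$. Equation (6) reads

$$-v^k=M(y^k)+L\,(y^k-P_\Omega(y^k))+\mu y^k. \tag{17}$$

The right side is a monotone function of $y^k$ that does not depend on $k$. Thus (15) holds.

Put $\tau=2^{-K/2}D$, $y=y^K$, $v=v^K$ and $x=P_\Omega(y)$. Since $E_*\le LD^2/4$, Theorem 3.4 and Lemma 3.1 give

$$(z-y)^T(\psi(z)-v)\ge-\tfrac14L\tau^2\qquad\text{for all }z\in\mathbf R^n. \tag{18}$$

First take $z=y-(\psi(y)-v)/(2L)$. As $\psi$ is $L$-Lipschitz, the left side of (18) is at most $-\|\psi(y)-v\|^2/(4L)$. Hence

$$\|\psi(y)-v\|\le L\tau. \tag{19}$$

Next take $z=\bar x$, for which $\psi(\bar x)=-M(\bar x)$. By (17) and the monotonicity of $M$,

$$(y-\bar x)^T\big(L(y-x)+\mu y\big)\le\tfrac14L\tau^2.$$

Since $\bar x\in\Omega$, we have $(y-\bar x)^T(y-x)\ge\|y-x\|^2$. Also, $(y-\bar x)^Ty\ge\frac12(\|y\|^2-D^2)$ and $\mu D^2=L\tau^2$. It follows that

$$L\|y-x\|^2+\tfrac\mu2\|y\|^2\le\tfrac34L\tau^2.$$

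Using $\mu\le L$, we obtain

$$\|y-x\|\le0.87\,\tau,\qquad \mu\|y\|\le1.23\,L\tau. \tag{20}$$

The extended mapping $F=M+\psi$ is $2L$-Lipschitz, and (17) gives $F(y)=\psi(y)-v-L(y-x)-\mu y$. By (19) and (20),

$$\|F(x)\|\le\|\psi(y)-v\|+3L\|y-x\|+\mu\|y\|\le5L\tau\le\epsilon.$$

Step 0 uses $\chi+2$ evaluations and Step 3 is executed $K$ times, which gives (16). □

For the patterns tested in [24], the model equations are also cheap to solve. The proof adapts a known technique for piecewise linear functions on chains [23, 14].

**Proposition 3.6.** *In case (a), suppose that the pattern is tridiagonal and that $\Omega$ is a box. Then Algorithm 1 can be implemented with $O(nK^2\log(nK))$ real arithmetic operations and comparisons, apart from the evaluations of $F$.*

*Proof.* Equation (6) has the form

$$l_iy_{i-1}+g_i(y_i)+u_iy_{i+1}=0,\qquad l_1=u_n=0,$$

where each $g_i$ is piecewise linear with $O(K)$ pieces. Given $y_i=t$, solve the first $i-1$ equations and put $H_i(t)=l_iy_{i-1}+g_i(t)$. Strong monotonicity gives $(t-t')(H_i(t)-H_i(t'))\ge\mu(t-t')^2$. By induction, each $H_i$ is an increasing piecewise linear bijection, and

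$$H_1=g_1,\qquad H_{i+1}(t)=g_{i+1}(t)+l_{i+1}H_i^{-1}(-u_it).$$

Store the two end rays of the graph of $H_i$, and keep its vertices in a balanced search tree with lazily applied affine maps and order reversals. If $u_i\ne0$, the graph of the last term is obtained by the single map $(t,s)\mapsto(-s/u_i,\,l_{i+1}t)$. If $u_i=0$, that term is constant and we start a new tree. Adding $g_{i+1}$ takes $O(K)$ insertions and $O(K)$ affine updates of contiguous ranges, each costing $O(\log(nK))$.

Record the changes and undo them in reverse order to compute $y_n=H_n^{-1}(0)$ and $y_i=H_i^{-1}(-u_iy_{i+1})$. Each of the $K+1$ model equations thus costs $O(nK\log(nK))$, which dominates the other steps. □

## 4. Lower Bounds and Discussions.

We first adapt the classical argument for the optimality of bisection [21] to $n$ coordinates.

**Proposition 4.1.** *Let $n\ge1$ and $\epsilon\le LD/4$. Suppose that a randomized method uses at most $N$ evaluations and finds a point with residual at most $\epsilon$, with probability at least $2/3$, on every diagonal problem satisfying (i) and (ii). Then*

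$$N\ge\log_2\Big\lfloor\frac{LD}{4\epsilon}\Big\rfloor-2.$$

*Proof.* Put $J=\lfloor LD/(4\epsilon)\rfloor$ and $h=4\epsilon/(L\sqrt n)$, so that $Jh\le R$. Independently for each $i$, choose $I_i$ uniformly among the intervals $((j-1)h,jh)$, $1\le j\le J$. Let $\phi_i$ rise with slope $L$ from $-Lh/2$ to $Lh/2$ across $I_i$, and be constant on either side. Take $F=\phi$ and $\Omega=X$.

Outside $I_i$ we have $|\phi_i|=2\epsilon/\sqrt n$. A successful output therefore satisfies $x_i\in I_i$ for at least $3n/4$ indices.

Fix the random choices of the method and all intervals except $I_i$. Until $I_i$ is hit, each evaluation has two possible answers. The resulting binary tree contains fewer than $2^{N+1}$ queries and outputs, so $\Pr(x_i\in I_i)\le2^{N+1}/J$. Markov's inequality gives $\frac23\le\frac43\cdot2^{N+1}/J$, as required. □

For bounded $\chi$ and $\epsilon\le LD/32$, the evaluation complexity is therefore $\Theta(\log(LD/\epsilon))$, uniformly in $n$. The next statement is the standard chain argument [18], included for comparison.

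**Proposition 4.2.** *Consider a method that starts at $0$ and forms its points from earlier points and values of $F$ by linear combinations and projections onto $\Omega$, as MDDYM does. For each $n<LD/(2\epsilon)$, there is a bidiagonal problem satisfying (i) and (ii)(a) on which it needs at least $n$ evaluations.*

*Proof.* Take $\Omega=X$, $F_1(x)=\frac L2(x_1-R)$ and $F_i(x)=\frac L2(x_i-x_{i-1})$ for $i\ge2$. This mapping is monotone and $L$-Lipschitz, and it vanishes at $(R,\dots,R)^T$.

After $N$ evaluations, all available vectors are supported on the first $N$ coordinates. If $N<n$, then $x_n=0$ and $\sum_iF_i(x)=-LR/2$. Hence $\|F(x)\|\ge LD/(2n)>\epsilon$. □

Finally, we show that the restriction to one variable in (ii)(b) is essential. The proof combines pointer chasing [19] with secret sharing by random linear codes [2]. It uses two classical facts.

First, a Lipschitz map from a subset of $\mathbf R^n$ to $\mathbf R^n$ extends to all of $\mathbf R^n$ with the same constant [13].

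Second, if $U$ is $\gamma$-Lipschitz with $\gamma<1$, its Cayley transform $\mathcal C_U=(I-U)(I+U)^{-1}$ is $\frac{1+\gamma}{1-\gamma}$-Lipschitz and $\frac{1-\gamma}{1+\gamma}$-strongly monotone (compare [16]). This follows from the identity $(a+b)^T(a-b)=\|a\|^2-\|b\|^2$.

**Theorem 4.3.** *For every $m\ge1$, there are a dimension $n=O(m^{11})$, a known mapping $G$ and a random mapping $\phi$ acting separately on $n/2$ disjoint pairs of variables, with the following properties. Both mappings are monotone and $8n$-Lipschitz, and $F=G+\phi$ has a zero in $[-2,2]^n$. Every randomized method using $m$ evaluations finds a point with $\|F(x)\|\le1/(10n)$ with probability less than $1/3$.*

In this example $\log(LD/\epsilon)=O(\log n)$, while $\Omega(n^{1/11})$ evaluations are necessary.

*Proof.* Let $Q$ and $q$ be the smallest powers of two with $Q\ge40m^2$ and $q\ge20mQ^2$. Put $n=2(m+1)q^2=O(m^{11})$. Fix a subset $\Theta$ of the field $\mathbf F_q$ with $Q$ elements. An *address* is a pair $(\alpha,\beta)\in\Theta\times\mathbf F_q$. Identify the set of addresses with $\mathbf F_2^\ell$, where $2^\ell=qQ\le q^2$.

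*1. The code.* There are binary matrices $\Gamma_1$ of size $q\times q/2$ and $\Gamma_2$ of size $\ell\times q/2$ such that:

- $\Gamma_1s$ has more than $q/10$ nonzero entries for every $s\ne0$;
- the rows of $\Gamma_2$, together with any set of at most $q/10$ rows of $\Gamma_1$, are linearly independent.

Indeed, at most $2^{0.47q}$ binary words of length $q$ have weight at most $q/10$. For uniformly random matrices, a union bound shows that these properties fail with probability at most $(1+2^\ell)2^{-0.03q}<1$.

For each *stage* $k=1,\dots,m+1$ and each address $a$, draw an independent uniform seed $s_{k,a}\in\mathbf F_2^{q/2}$. Call the entries of $\Gamma_1s_{k,a}$, indexed by $j\in\mathbf F_q$, the *shares* of $(k,a)$. Define the *pointer* $\pi_k(a)=\Gamma_2s_{k,a}$. Fix $a_1$, and set $a_{k+1}=\pi_k(a_k)$.

*2. The mappings.* Index the pairs of variables by $(k,j,c)$, with $k$ a stage and $j,c\in\mathbf F_q$, and identify each pair with $\mathbf C$. Divide the circle into $Q$ arcs of half-length $\eta=\pi/Q$, with midpoints $\theta_\alpha$, $\alpha\in\Theta$. On the pair $(k,j,c)$, define

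$$W(\rho e^{\mathrm i\theta})=\rho\exp\big(\mathrm i\,b_\alpha(\eta-|\theta-\theta_\alpha|)\big),\qquad \rho\ge0,\quad|\theta-\theta_\alpha|\le\eta, \tag{21}$$

where $b_\alpha\in\{0,1\}$ is share $j$ of $(k,(\alpha,c-\alpha j))$. This map preserves moduli and does not increase angular distances. So $W$ is nonexpansive on $\mathbf R^n$.

Define a vector $u$ as follows. If $a_k=(\alpha,\beta)$, put $e^{\mathrm i\theta_\alpha}$ in the $q$ pairs $(k,j,\alpha j+\beta)$, and put zero in the other pairs of stage $k$. Let $w=W(u)$. Then $(u,w)$ depends only on the seed sequence $(s_{k,a_k})_{k\le m+1}$.

Compare two different seed sequences, giving $(u,w)$ and $(u',w')$. At the first stage where the seeds differ, the addresses agree. On that stage $u=u'$, while the squared distance between $w$ and $w'$ is at least

$$\frac q{10}\,|e^{\mathrm i\eta}-1|^2\ge\frac{4q}{10Q^2}\ge8m. \tag{22}$$

Consider the contribution of any other stage to $\|w-w'\|^2-\|u-u'\|^2$. If the addresses agree, it is nonnegative. If they differ, the two lines $j\mapsto\alpha j+\beta$ have at most one common point. A pair used by only one sequence contributes zero, and a common pair contributes at least $-4$. The total is therefore at least $8m-4m\ge1$. Since $\|w-w'\|^2\le4(m+1)q\le n$, we obtain

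$$\|u-u'\|\le\gamma\,\|\gamma w-\gamma w'\|,\qquad\gamma=(1-1/n)^{1/4}.$$

Hence there is a single $\gamma$-Lipschitz map $U$ on $\mathbf R^n$ with $U(\gamma w)=u$ for all seed sequences. Put $G=\mathcal C_U$ and $\phi=\mathcal C_{\gamma W}$. As $1-\gamma\ge1/(4n)$, both are $8n$-Lipschitz and $1/(8n)$-strongly monotone. At $\bar x=u+\gamma w\in[-2,2]^n$ we have $G(\bar x)=\gamma w-u=-\phi(\bar x)$.

By (22), different seed sequences give zeros more than $1$ apart. A point with residual at most $1/(10n)$ is within $0.4$ of $\bar x$. It therefore determines the seed sequence, and in particular $a_{m+2}$.

*3. Information in one evaluation.* Evaluating $\phi$ on one pair at $x$ amounts to solving $z+\gamma W(z)=x$. Let $z_0$ be the solution when all $b_\alpha$ are zero, and let it lie in the closed sector $\alpha$. Restore the true value of this one $b_\alpha$, and let $z_1$ be the new solution.

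If $z_1$ were outside sector $\alpha$, it would solve the equation defining $z_0$, contradicting uniqueness. So $z_1$ lies in that sector and solves the true equation. Thus one evaluation of $F$ can be computed from at most $q^2$ shares per stage, and their indices depend only on the query point.

Call $(k,a)$ *exposed* once more than $q/10$ of its shares have been requested. Before that, its requested shares are independent uniform bits, independent also of $\pi_k(a)$. We may therefore answer with fresh random bits until exposure. At exposure we look up $\pi_k(a)$ and draw the seed from its conditional distribution.

This simulation has $m$ rounds. The lookups of each round are chosen before its answers are seen, and there are at most $10mq$ lookups in each table $\pi_k$ in total.

*4. Pointer chasing.* The tables $\pi_k$ are independent and uniform. They can be generated by drawing independent uniform tables $\pi_k^0$ and addresses $a_2,\dots,a_{m+2}$, and then overwriting the entry $a_k$ of $\pi_k^0$ with $a_{k+1}$.

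Consider a modified run in which round $t$ uses $\pi_k$ for $k\le t$ and $\pi_k^0$ for $k>t$. Its lookups in rounds $t<k$ are independent of $a_k$. The real and modified runs agree unless one of these lookups is $(k,a_k)$ for some $k\in\{2,\dots,m+1\}$. This event has probability at most

$$m\cdot\frac{10mq}{qQ}\le\frac14.$$

The output of the modified run is independent of $a_{m+2}$. So the success probability is at most $1/4+1/(qQ)<1/3$. □

## 5. Application in Image De-Blurring.

**5.1. The restoration model.** Edge-preserving restoration, which motivates the Dai-Yuan method of Xue et al. [25], penalizes differences of neighbouring pixels by convex functions of one variable. We consider

$$\min_{x\in\Omega}\ f(x)=f_0(x)+\sum_{i=1}^p\Psi_i\big((Bx+c)_i\big). \tag{23}$$

Here $f_0$ is a known, continuously differentiable convex data term, such as a least squares misfit for the blur. The matrix $B$, the vector $c$ and the nonempty compact convex set $\Omega$ are known, and $B\Omega+c\subset[0,R]^p$.

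Each $\Psi_i:\mathbf R\to\mathbf R$ is convex and is accessible only through a fixed subgradient selection $\psi_i$, which may be discontinuous. One evaluation returns one value of every $\psi_i$, at independently chosen arguments.

**5.2. Convergence rate.** Let $x^k$ minimize the explicit convex model

$$f_0(x)+\sum_{i=1}^p\int_0^{(Bx+c)_i}\psi_i^k(t)\,dt$$

over $\Omega$, and apply the mesh rule to $y^k=Bx^k+c$.

**Theorem 5.1.** *After at most $2+546k$ evaluations,*

$$f(x^k)-\min_\Omega f\le2^{-k}\,\frac R4\sum_{i=1}^p(\psi_i(R)-\psi_i(0)).$$

*Proof.* With $v^k=\psi^k(y^k)$, optimality in the model gives

$$(\nabla f_0(x^k)+B^Tv^k)^T(x-x^k)\ge0,\qquad x\in\Omega. \tag{24}$$

Add (24) at index $k$ with $x=x^r$ to (24) at index $r$ with $x=x^k$. Since $\nabla f_0$ is monotone, this yields (15).

By the second inequality in (9), $\Psi_i(t)\ge\Psi_i(y_i^k)+v_i^k(t-y_i^k)-e_i^k$ for all $t$. Together with the convexity of $f_0$ and (24), this gives $f(x)\ge f(x^k)-E_k$ on $\Omega$. Theorem 3.4 completes the proof. □

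For example, let the pixel values lie in $[0,1]$ and let the penalties on their differences have slopes bounded by $\sigma$ in absolute value. Then $R=2$, and the objective error divided by $p$ is at most $2^{-k}\sigma$. This bound depends neither on the size of the image nor on the conditioning of the blur.

## 6. Conclusion.

For Lipschitz semilinear monotone systems with a bounded number of column groups and a solution in a known cube, the evaluation complexity is $\Theta(\log(LD/\epsilon))$ in every dimension. Nonsymmetric coupling, non-smoothness and a convex constraint do not change this order, and projection schemes of Dai-Yuan type miss it by an exponential margin in the worst case. With a known nonlinear monotone coupling, the logarithmic bound holds for unknown monotone nonlinearities in one variable and fails in two.

The results are worst-case bounds in exact arithmetic. The constant $546$ has not been optimized, and no numerical comparison is claimed. We have bounded the cost of solving the model equations only for tridiagonal systems with box constraints. Systems with unknown nonlinear couplings, such as Problems 4.3 and 4.5 of [24], are not covered.
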